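# Limits of Minimum $L_1$-norm Estimation for a Hermite Ornstein-Uhlenbeck Process with Perturbed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an Ornstein-Uhlenbeck type process with known non-zero initial value, driven by $\varepsilon$ times a Hermite process of known order $q\ge2$ and index $H$. Its path on $[0,1]$ is observed up to an arbitrary error of $L_p$-norm at most $\eta\le1$, where $1\le p<\infty$ and $\varepsilon,\eta$ are known. For a drift parameter in a compact interval, we find the minimax confidence radius, up to constants, at every level $1-e^{-r}$ with $2\le r\le c\varepsilon^{-2/q}$. For fixed $r$ it is $\eta+\varepsilon^{2/(2H+1)}\eta^{(2H-1)/(2H+1)}$. For large $r$ it depends on the parity of $q$, and it has a jump when $q=3$.

## 1 Introduction

We ask how much accuracy can be gained over the minimum $L_1$-norm estimator of $\theta$ in the model

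$$dX_t=\theta X_t\,dt+\varepsilon\,dZ_t,\quad X_0=x_0\ne0,\quad 0\le t\le1,\tag{1.1}$$

where $Z$ is a Hermite process of order $q\ge2$ and index $H\in(\frac12,1)$. Minimum distance estimators were treated in general by Millar (1984). The $L_1$ version was studied by Kutoyants and Pilibossian (1994) for Wiener noise and by Prakasa Rao (2005) for fractional Brownian noise. For Hermite noise, Prakasa Rao (2025) showed that an error of fixed size has probability $O(\varepsilon)$ and that the estimator converges at rate $\varepsilon$. One reason given there for using this estimator is robustness to slight perturbations of the noise.

If robustness is ignored, the rate $\varepsilon$ need not be a barrier. Tudor and Viens (2009) found that the renormalized quadratic variation of the Rosenblatt process ($q=2$) reproduces the process. Čoupek, Kříž and Maslowski (2025) proved that, with Rosenblatt noise, the drift is identified by one path on a bounded interval, so that different drifts give singular laws. For general $q$, Čoupek and Kříž (2025) use quadratic variations to estimate the parameters of the noise. These methods use arbitrarily fine details of the path. We therefore ask what can be achieved when the path is known only up to an error of norm $\eta$.

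Pathwise stability of likelihood estimators for diffusions was examined by Diehl, Friz and Mai (2016). Estimation from independent samples under perturbations bounded in norm was studied by Zhu, Jiao and Steinhardt (2022) and by Chao and Dobriban (2023). In the location and regression problems of the latter paper, the size of the perturbation essentially adds to the unperturbed error, and the classical estimators remain optimal in order. We know of no earlier minimax bound of this kind for Hermite noise.

The answer for (1.1) is different. At a fixed confidence level, with $\theta$ in a compact interval and the other parameters known, the best possible error has order

$$\eta+\varepsilon^{\frac{2}{2H+1}}\,\eta^{\frac{2H-1}{2H+1}}\tag{1.2}$$

for every $q\ge2$. Thus the order $\eta+\varepsilon$ guaranteed by the minimum $L_1$-norm estimator can be improved exactly when $\eta\ll\varepsilon$. Theorem 3.1 gives matching bounds at all confidence levels up to the large deviation scale, where further regimes appear.

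Section 2 collects facts on Hermite processes and Section 3 states the results. Section 4 proves the lower bound by a feedback control of the underlying Brownian field. Section 5 attains the bound by minimizing the $L_1$-distance to an enlarged family of paths.

## 2 Hermite Processes

For background see Tudor (2013) and Janson (1997). Put

$$\alpha=2(1-H)/q\in(0,1/q).$$

Let $W$ be a Brownian field on $\mathbb R$ with multiple integrals $I_j$, and write $|F|_s=(E|F|^s)^{1/s}$. Let $\kappa_t(x)$ be the positive multiple of $(t-x)_+^{-(1+\alpha)/2}$ for which $\int\kappa_s\kappa_t=|t-s|^{-\alpha}$. For bounded $f$ with compact support, set $\xi_0(f)=\int f$ and $\xi_j(f)=I_j(\int f(t)\kappa_t^{\otimes j}dt)$ for $1\le j\le q$. Then

$$E\,\xi_j(f)\xi_j(g)=j!\iint f(s)g(t)|t-s|^{-j\alpha}\,ds\,dt.\tag{2.1}$$

The Hermite process is $Z_t=\xi_q(1_{[0,t]})$. The usual normalizing constant is absorbed in $\varepsilon$. We use four standard facts.

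(i) *Invariance.* The family $(\xi_j(f))_{j,f}$ is stationary, and for $n>0$

$$(\xi_j(f(n\,\cdot)))_{j,f}\triangleq(n^{j\alpha/2-1}\xi_j(f))_{j,f}.\tag{2.2}$$

Both invariances come from measure preserving transformations of $W$.

(ii) *Moments.* On the sum of the chaoses of order at most $j$, hypercontractivity gives $|F|_s\le(s-1)^{j/2}|F|_2$ for $s\ge2$. For a path on $[0,1]$ let

$$\|z\|_*=|z_0|+\sup_{s\ne t}|z_t-z_s|/|t-s|^{1/2}.$$

Suppose that a continuous process $G$ lies in the chaoses of order at most $q$, that $G_0=0$, and that $|G_t-G_s|_2\le|t-s|^H$. Dyadic chaining bounds the $L^s(\Omega)$-norm of $\|G\|_*$ by $Cs^{q/2}$. Hence

$$E\|G\|_*\le C,\qquad P(\|G\|_*>Cr^{q/2})\le e^{-r}/3\quad(r\ge2).\tag{2.3}$$

(iii) *Shifts.* Let $u$ be piecewise smooth with compact support. A constant multiple $v_u\in L^2(\mathbb R)$ of its fractional derivative of order $(1-\alpha)/2$ satisfies $\int\kappa_tv_u=u(t)$ a.e. and vanishes to the left of the support of $u$ (Samko, Kilbas and Marichev (1993)). By Plancherel's theorem,

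$$[u]^2:=\int v_u^2=C_\alpha\iint|u(t)-u(s)|^2|t-s|^{\alpha-2}\,ds\,dt.$$

The *shift by $u$* replaces $W(h)$ by $W(h)+\langle h,v_u\rangle$. It turns $\xi_q(f)$ into

$$Z^u(f)=\sum_{j=0}^q\binom qj\xi_j(u^{q-j}f).\tag{2.4}$$

We write $Z^u_t=Z^u(1_{[0,t]})$, and we write $Z^m$ when $u$ equals a constant $m$ on the relevant interval.

For a step function $u=\sum_{0\le i<N}u_i1_{[i,i+1)}$ we have $[u]^2\le C\sum_{i\ne j}|u_i-u_j|^2|i-j|^{\alpha-2}$, the sum being over $\mathbb Z^2$. Therefore

$$[u]^2\le C\sum u_i^2,\qquad [u]^2\le CM^2N^\alpha,\tag{2.5}$$

where the second bound holds if $|u_i|\le M$ and $|u_i-u_j|\le M(|i-j|/N)^{1/2}$ for $0\le i,j<N$.

(iv) *Adapted shifts.* Formula (2.4) also holds for random step heights $u_i$, because $\xi_q(f)$ is a polynomial in the finitely many Gaussian coordinates that are shifted. A Brownian motion with adapted drift $v$ has relative entropy at most $\frac12E\int v^2$ with respect to Wiener measure (Lehec (2013), Proposition 1). Apply this conditionally on $W$ restricted to $(-\infty,0]$. If each $u_i$ is determined by $W$ on $(-\infty,i]$, we obtain

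$$\mathrm{Ent}(\text{law of }Z^u\mid\text{law of }Z)\le\tfrac12E[u]^2.\tag{2.6}$$

We next describe the dependence between distant intervals. For a compact interval $I$, let $\mathcal H_I$ be the closed span of the $\xi_1(f)$ with $f$ supported in $I$, and let $\mathcal F_I$ be the $\sigma$-field it generates. For such $f$ every $\xi_j(f)$ is $\mathcal F_I$-measurable, as one sees by averaging $\kappa_t$ over fine partitions of $I$.

Since $|\int fu|\le|\xi_1(f)|_2[u]$, the functional $\ell(\xi_1(f))=\int f$ is bounded on $\mathcal H_I$. Let $F\in L^2(\mathcal F_I)$ have chaos kernels $f_j\in\mathcal H_I^{\otimes j}$. By the Cameron-Martin formula, its expectation after the shift by $m1_I$ is

$$h_F(m)=\sum_{j\ge0}m^j\ell^{\otimes j}(f_j).\tag{2.7}$$

In particular, $L^2$-convergence of $F$ implies locally uniform convergence of $h_F$ and of all its derivatives.

**Lemma 2.1:** Let $F\in L^2(\mathcal F_I)$ and $G\in L^2(\mathcal F_{I+i})$. If $h_F(m)=O(m^{k+1})$ as $m\to0$ for an integer $k\ge0$, then

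$$|E\,FG|\le C_{I,k}(1+|i|)^{-\min(1+\alpha,\,(k+1)\alpha)}|F|_2|G|_2.$$

**Proof:** We may assume that $|i|$ is large. Identify $\mathcal H_{I+i}$ with $\mathcal H_I$, and let $\Sigma_i$ be the cross-covariance operator. It is a contraction with kernel $|i+t-s|^{-\alpha}$. Expand the kernel in powers of $(t-s)/i$ and use $[t^a1_I]\le C^{a+1}$. This gives, in operator norm,

$$\Sigma_i=|i|^{-\alpha}\ell\otimes\ell+O(|i|^{-1-\alpha}).$$

Now $E\,FG=\sum_{j\ge1}j!\langle f_j,\Sigma_i^{\otimes j}g_j\rangle$, where the $g_j$ are the kernels of $G$. For $j\le k$ the leading part contributes nothing, because $\ell^{\otimes j}(f_j)=0$. For $j>k$ use $\|\Sigma_i\|^j\le\|\Sigma_i\|^{k+1}$. The Cauchy-Schwarz inequality finishes the proof. ∎

Let $\mathcal F_i^0$ be generated by the $\xi_1(f)$ with $f$ supported in $[i,i+1]$ and $\int f=0$.

**Lemma 2.2:** There is a constant $C_0$ such that $P(\bigcap_{i\in S}\Omega_i)\le\prod_{i\in S}P(\Omega_i)^{1/C_0}$ for all finite $S\subset\mathbb Z$ and all $\Omega_i\in\mathcal F_i^0$.

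**Proof:** Theorem 1(i) of Chen, Dafnis and Paouris (2015) gives the following. If the covariance matrix of centered jointly Gaussian vectors $G_i$ is at most $C_0$ times its block diagonal, then $E\prod f_i(G_i)\le\prod|f_i(G_i)|_{C_0}$ for all measurable $f_i\ge0$.

The generators of $\mathcal F_i^0$ have $h_F\equiv0$. By Lemma 2.1, their correlations with those of $\mathcal F_j^0$ are $O((1+|i-j|)^{-1-\alpha})$, which is summable. So the covariance condition holds for all finite sets of generators, with one $C_0$. Martingale convergence gives the result. ∎

## 3 Minimum $L_1$-norm Estimation from a Perturbed Path

Fix $x_0\ne0$, a compact interval $\Theta$ of positive length with midpoint $\theta_0$, and $p\in[1,\infty)$. Let $\|\cdot\|_p$ be the norm of $L_p[0,1]$. From now on, constants depend only on $q,H,p,x_0$ and $\Theta$.

For a continuous path $z$, let $X^\theta(z)$ solve $X_t=x_0+\theta\int_0^tX_sds+\varepsilon z_t$. Put $x_t(\theta)=x_0e^{\theta t}$. If $X=X^\theta(z)$ and $X'=X^{\theta'}(z')$, then

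$$(X'-X)_t-\theta'\int_0^t(X'-X)_s\,ds=\varepsilon(z'_t-z_t)-(\theta-\theta')\int_0^tX_s\,ds.\tag{3.1}$$

The Volterra operator on the left and its inverse are bounded in each of the norms $\|\cdot\|_1$, $\|\cdot\|_p$ and $\|\cdot\|_*$.

An *admissible observation* under $\theta$ is any random element $\tilde X$ of $L_p[0,1]$, defined jointly with $Z$, such that

$$\|\tilde X-X^\theta(Z)\|_p\le\eta\quad\text{a.s.}$$

An estimator is a Borel function $\theta^*$ of $\tilde X$. It may depend on every quantity except $\theta$. Its *confidence radius* $\mathcal R(\theta^*)$ is the infimum of those $d$ for which

$$P(|\theta^*(\tilde X)-\theta|>d)\le e^{-r}$$

holds for all $\theta\in\Theta$ and all admissible observations. The minimax radius is $\mathcal R=\inf_{\theta^*}\mathcal R(\theta^*)$. The minimum $L_1$-norm estimator $\hat\theta$ is a measurable minimizer of $\|\tilde X-x(\theta)\|_1$ over $\Theta$.

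Put

$$\tau=\frac{\eta r^H}{\varepsilon},\qquad L=r^{(1-\alpha)/2},\qquad\nu=q-\frac4{1+\alpha}.$$

Note that $r^{1-H}L^q=r^{q/2}$. Also, $\nu<0$ for $q=3$ and $\nu>0$ for $q\ge5$. Define $\Psi=\Psi_0+\Psi_1$, where

$$\Psi_0(\tau)=\min\Big\{L^q,\ \tau^{\frac{2H-1}{2H+1}}+L^q\big(\tau L^{1-q}\big)^{\frac1{3-\alpha}}\Big\},$$

$$\Psi_1(\tau)=\begin{cases}0,&q\text{ even},\\ L^3\,1\{\tau\ge L^\nu\},&q=3,\\ \min\{L^q,\tau^{q/\nu}\},&q\ge5\text{ odd}.\end{cases}$$

**Theorem 3.1:** Let $q\ge2$ and $H\in(\frac12,1)$. There are positive constants $c_0,c,C$ such that, whenever $r\ge2$, $\varepsilon r^{q/2}\le c_0$ and $0<\eta\le1$,

$$c\,\{\eta+\varepsilon r^{1-H}\Psi(c\tau)\}\le\mathcal R\le C\,\{\eta+\varepsilon r^{1-H}\Psi(C\tau)\}.$$

The two bounds are proved in Sections 4 and 5. For comparison we record the radius of $\hat\theta$.

**Theorem 3.2:** Under the same conditions, $\mathcal R(\hat\theta)\le C(\eta+\varepsilon r^{q/2})$. There is a constant $r_0$ such that also $\mathcal R(\hat\theta)\ge c(\eta+\varepsilon r^{q/2})$ when $r\ge r_0$.

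**Proof:** For every $\theta\in\Theta$,

$$c|\hat\theta-\theta|\le\|x(\hat\theta)-x(\theta)\|_1\le2\|\tilde X-x(\theta)\|_1.\tag{3.2}$$

Together with (3.1) and (2.3), this gives the upper bound.

In the lower bound, the term $\eta$ comes from the lower bound of Theorem 3.1. For the other term take $\tilde X=X^{\theta_0}(Z)$. Let $U=c\sqrt r$, $\theta_1=\theta_0+\varepsilon U^q/x_0$ and $u(t)=Ue^{\theta_1t/q}1_{[0,1]}(t)$. Choose $c$ so small that $\theta_1\in\Theta$ and $[u]^2\le r/2$.

We have $X^{\theta_0}(EZ^u)=x(\theta_1)$. For $U\ge1$, (2.4) then gives $E\|X^{\theta_0}(Z^u)-x(\theta_1)\|_1\le C\varepsilon U^{q-1}$. By (3.2) at $\theta_1$, for large $r$ the event $|\hat\theta-\theta_0|\ge|\theta_1-\theta_0|/2$ has probability at least $\frac12$ after the shift by $u$. By the Cameron-Martin formula and the Cauchy-Schwarz inequality, its probability without the shift is at least $\frac14e^{-[u]^2}>e^{-r}$. ∎

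**Remarks:** (1) For fixed $r$, Theorem 3.1 reduces to (1.2).

(2) Let $r\ge r_0$. Put $\tau^*=L^{q-1}$ for even $q$ and $\tau^*=L^\nu$ for odd $q$. Then $\hat\theta$ is minimax up to a constant when $\tau\ge C\tau^*$, while $\mathcal R(\hat\theta)/\mathcal R\to\infty$ when $\tau/\tau^*\to0$. Errors of $\hat\theta$ of small fixed size correspond to $r\asymp\varepsilon^{-2/q}$. On that scale the critical perturbation is

$$\eta\asymp\varepsilon^{\frac{3-\alpha}{q}}\quad(q\text{ even}),\qquad\eta\asymp\varepsilon^{\frac{2(3-\alpha)}{q(1+\alpha)}}\quad(q\text{ odd}).$$

(3) For $q=3$ the transition is a jump. Multiplying $\eta$ by a constant, across the critical value, multiplies $\mathcal R$ by a positive power of $r$.

Both proofs use the following parametrization of $\Psi_0$. For real $n\ge1$ let

$$M_n=\max(1,Ln^{-\alpha/2}),\qquad\tau_n=M_n^{q-1}n^{-H-1/2},\qquad d_n=M_n^qn^{1/2-H}.$$

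Then $\tau_n$ decreases continuously from $L^{q-1}$ to $0$, and $d_n$ decreases from $L^q$. Consider the two summands in $\Psi_0(\tau_n)$. The first equals $d_n$ if $n\ge L^{2/\alpha}$, and the second equals $d_n$ if $n\le L^{2/\alpha}$. The second has the larger exponent in $\tau$, so $d_n$ is always the larger of the two. Hence

$$\Psi_0(\tau_n)\asymp d_n\asymp d_{2n}.\tag{3.3}$$

## 4 Lower bound for all estimators

**Lemma 4.1:** Let $Z^1,Z^2$ be continuous processes on one probability space. Suppose that their laws have relative entropy at most $r/1000$ with respect to the law of $Z$ on $[0,1]$. If $\theta_1,\theta_2\in\Theta$ and

$$P(\|X^{\theta_1}(Z^1)-X^{\theta_2}(Z^2)\|_p\le\eta)\ge\tfrac34,$$

then $\mathcal R\ge|\theta_1-\theta_2|/2$.

**Proof:** Let $f_k$ be the density of the law of $Z^k$. Pinsker's inequality gives $E(\log f_k(Z^k))_+\le r/1000+\sqrt{r/2000}$. So $P(f_k(Z^k)>e^{r/4})\le\frac18$.

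Restrict the joint law to the event that the solutions are $\eta$-close and both densities are at most $e^{r/4}$, and multiply it by $e^{-r/4}$. The resulting measure has mass at least $\frac12e^{-r/4}>2e^{-r}$, and its marginals are dominated by the law of $Z$. Complete it to a coupling $(Z,Z')$ of two Hermite processes.

Under $\theta_2$ report $X^{\theta_2}(Z')$. Under $\theta_1$ report the same path if it is $\eta$-close to $X^{\theta_1}(Z)$, and report $X^{\theta_1}(Z)$ otherwise. Both observations are admissible, and they coincide with probability greater than $2e^{-r}$. When they coincide, one of the two errors is at least $|\theta_1-\theta_2|/2$. ∎

The next lemma is a moment bound for the queueing recursion of Lindley (1952).

**Lemma 4.2:** Let $S_0$ and $B_0\ge0$ be $\mathcal F_{[-1,1]}$-measurable elements of a finite sum of chaoses, with $ES_0>0$. Let $S_i,B_i$ be their translates. If $e_0=0$ and $0\le e_{i+1}\le\max(e_i-S_i,B_i)$, then $|e_i|_p$ is bounded by a constant depending only on $S_0,B_0,\alpha$ and $p$.

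**Proof:** Iteration gives $e_i\le\max_{0\le k\le i}U_k$, where $U_k=B_{i-k-1}-\sum_{l=i-k}^{i-1}S_l$. We have $EU_k\le C-ck$. Lemma 2.1, applied to centered variables, gives $\mathrm{Var}\,U_k\le C(1+k)^{2-\alpha}$. By hypercontractivity, for $s>\max(p,2)$ and large $k$,

$$E(U_k)_+^p\le(ck)^{p-s}E|U_k-EU_k|^s\le C_sk^{p-s\alpha/2}.$$

This is summable in $k$ when $s$ is large. ∎

We now make the noise imitate a change of drift. Case (a) below uses only small corrections on short intervals. Case (b) first raises the underlying Gaussian field to a level $M$. Case (c) reverses the sign of that level. For odd $q$, this reverses the drift term in (2.4) and leaves the Gaussian term unchanged.

**Lemma 4.3:** There is a constant $\gamma\in(0,1)$ with the following property. Let $n\ge1$ and $\rho=\gamma n^{-1/2}$, and suppose that one of these conditions holds:

(a) $M=1$ and $\mu=\rho$;

(b) $1/\gamma\le M\le\gamma Ln^{-\alpha/2}$ and $\mu=\rho M^q$;

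(c) $q$ is odd, $M=1/\rho\le\gamma Ln^{-\alpha/2}$ and $\mu=M^q$.

Put $\sigma=\rho M^{q-1}$. If $\tau\ge C\sigma n^{-H}$, then $\mathcal R\ge c\,\varepsilon r^{1-H}\mu n^{1-H}$.

**Proof:** Let $N=\lceil rn\rceil$, $y_t=e^{\theta_0t}$ and

$$\theta_{1}=\theta_0+\frac{\varepsilon\mu N^{1-H}}{2x_0},\qquad\theta_{2}=\theta_0-\frac{\varepsilon\mu N^{1-H}}{2x_0}.$$

Since $\mu N^{1-H}\le Cr^{q/2}$, both values lie in $\Theta$ when $c_0$ is small. Note also that $M\le\sqrt r$.

*The first noise.* Let $a$ be the step function on $[0,N)$ with heights

$$a_i=0,\qquad a_i=M,\qquad a_i=-(\mu y_{i/N}/2)^{1/q}$$

in cases (a), (b), (c) respectively. Put $Z^1_t=N^{-H}Z^a_{Nt}$ and $Y=X^{\theta_1}(Z^1)/x_0$.

We have $|a_i|N^{\alpha/2}\le C\sqrt r$. By (2.1) and (2.4), the increments of $Z^1-EZ^1$ therefore have $L^2$-norm at most $Cr^{(q-1)/2}|t-s|^H$. So (2.3) gives $E\|Y-EY\|_*\le Cc_0r^{-1/2}$.

By (3.1), $\|EY-y\|_*\le Cc_0$. In case (c) this improves to $Cc_0/N$, because there

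$$\varepsilon EZ_t^1=-(\theta_1-\theta_0)x_0\int_0^ty_{\lfloor Ns\rfloor/N}\,ds.$$

Thus $E\|Y-y\|_*\le Cc_0\omega$, where $\omega=1$ in (a) and (b), and $\omega=1/M$ in (c).

Let $\bar Y-y$ be the process $Y-y$ stopped when its $\|\cdot\|_*$-norm over $[0,t]$ first exceeds $\frac14\omega\min y$. Then $\frac34y\le\bar Y\le\frac54y$ and $\|\bar Y\|_*\le C$. For small $c_0$ we have $P(\bar Y=Y)\ge\frac78$.

*The second noise.* Let $b_i=0$ in case (a). In the other cases let $b_i=(a_i^q+\mu\bar Y_{i/N})^{1/q}$, so that

$$cM\le b_i\le CM,\qquad|b_i-b_j|\le CM(|i-j|/N)^{1/2},\qquad\big|b_i-|a_i|\big|\le C\rho M.\tag{4.1}$$

Write $\zeta_{j,i}=\xi_j(1_{[i,i+1)})$. Put $\beta_i=\zeta_{q-1,i-1}$ in case (a), and $\beta_i=1$ otherwise. For a constant $A\ge1$, define a step function $\delta$ and a discrepancy $D$ recursively by

$$D(t)=Z_t^{b+\delta}-Z_t^a-\mu\int_0^t\bar Y_{s/N}\,ds,\qquad\delta_i=-A\rho\,\beta_i\,\mathrm{sgn}\,D(i),$$

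with $\mathrm{sgn}\,0=1$. The height $b_i+\delta_i$ is determined by $W$ on $(-\infty,i]$. Put $Z_t^2=N^{-H}Z^{b+\delta}_{Nt}$.

*Size of the discrepancy.* We claim that, if $\gamma\le A^{-2}$, then

$$\big|\sigma^{-1}(D(i+1)-D(i))+AG_i\,\mathrm{sgn}\,D(i)\big|\le C_1B_i,\tag{4.2}$$

with $C_1$ independent of $A$ and $\gamma$. Here

$$B_i=\Big(1+\sum_{j=1}^q(\zeta_{j,i}^2+\zeta_{j,i-1}^2)\Big)^q,\qquad G_i=\begin{cases}q\,\zeta_{q-1,i}\,\zeta_{q-1,i-1}&\text{in (a)},\\ q(b_i/M)^{q-1}&\text{in (b), (c)}.\end{cases}$$

To see this, put $\pi_i(x)=\sum_{j=0}^q\binom qjx^{q-j}\zeta_{j,i}$. Then

$$D(i+1)-D(i)=\pi_i(b_i+\delta_i)-\pi_i(a_i)-\mu\int_i^{i+1}\bar Y_{s/N}\,ds.$$

In case (a), the term linear in $\delta_i$ is the main term of (4.2). The higher powers of $\delta_i$ contribute at most $CA^2\rho^2B_i\le C\rho B_i$, and the integral contributes at most $C\rho$.

In cases (b) and (c) we use three estimates.

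- We have $\pi_i(b_i+\delta_i)-\pi_i(b_i)=\delta_i(qb_i^{q-1}+O(M^{q-2}B_i))$. Since $A/M\le1$, this is the main term plus $O(\sigma B_i)$.
- We have $|b_i^k-a_i^k|\le C\sigma$ for $k\le q-1$. In (b) this follows from (4.1). In (c) it follows from (4.1) for the even power $k=q-1$, and from $\sigma=M^{q-2}$ for the lower powers.
- We have $|b_i^q-a_i^q-\mu\int_i^{i+1}\bar Y_{s/N}ds|\le C\mu N^{-1/2}\le C\sigma$. Indeed, $\mu/\sigma=M\le\sqrt r$ in (b), and $\mu/\sigma=M^2\le\sqrt n\,L\le\sqrt N$ in (c).

This proves (4.2).

In case (a), $EG_i>0$ by (2.1), and we put $G_i'=G_i$. In the other cases let $G_i'$ be a positive constant lower bound for $G_i$. Fix $A$ so large that $S_i=AG_i'-C_1B_i$ has positive mean.

Let $e_i=|D(i)|/\sigma$. If $D(i)$ and $D(i+1)$ have the same sign, (4.2) gives $e_{i+1}\le e_i-S_i$. Otherwise $|D(i+1)|\le|D(i+1)-D(i)|$, so $e_{i+1}\le CB_i$. Lemma 4.2 yields $|D(i)|_p\le C\sigma$. The estimates above, with $1_{[i,t]}$ in place of $1_{[i,i+1)}$, give $|D(t)-D(i)|_p\le C\sigma$ for $i\le t\le i+1$. Hence

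$$E\|D(N\,\cdot)\|_p\le C\sigma.$$

*Conclusion.* On $\{\bar Y=Y\}$, the right side of (3.1) for the pairs $(\theta_1,Z^1)$ and $(\theta_2,Z^2)$ equals $\varepsilon N^{-H}D(Nt)$. So, with probability at least $\frac34$, the two solutions are within $C\varepsilon\sigma N^{-H}$ in $L_p$. This is at most $\eta$ under the hypothesis on $\tau$.

By (2.5), $[a]^2+[b]^2\le C\gamma^2r$ and $E[\delta]^2\le CA^2\rho^2N\le CA^2\gamma^2r$. For small $\gamma$, (2.6) shows that Lemma 4.1 applies. ∎

**Proof of the lower bound in Theorem 3.1:** Apply Lemma 4.1 with $Z^1=Z^2=Z$ and $|\theta_1-\theta_2|=c\eta$. By (3.1), this gives $\mathcal R\ge c\eta$.

Given $n\ge1$, use case (b) of Lemma 4.3 with $M=\gamma Ln^{-\alpha/2}$ if this number is at least $1/\gamma$, and use case (a) otherwise. In both cases $M\asymp M_n$. Thus $\tau\ge C\tau_n$ implies $\mathcal R\ge c\varepsilon r^{1-H}d_n$. Taking the least such $n$ and using (3.3), we get

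$$\mathcal R\ge c\varepsilon r^{1-H}\Psi_0(\tau).$$

Now let $q$ be odd, and write $V=n^{(1+\alpha)/2}$. In case (c) we have $\mu n^{1-H}\asymp V^q$ and $\sigma n^{-H}\asymp V^\nu$. Hence

$$1\le V\le\gamma^2L\ \text{ and }\ \tau\ge CV^\nu\quad\text{imply}\quad\mathcal R\ge c\varepsilon r^{1-H}V^q.$$

Take $V=\gamma^2L$ if $q=3$, and $V=\min(\gamma^2L,(\tau/C)^{1/\nu})$ if $q\ge5$. If $V\ge1$, we obtain $\mathcal R\ge c\varepsilon r^{1-H}\Psi_1(c\tau)$. If $V<1$, then either $L<\gamma^{-2}$, or $q\ge5$ and $\tau<C$. In both cases $\Psi_1(c\tau)\le C\Psi_0(\tau)$, and the previous bound suffices. ∎

## 5 An estimator attaining the bound

We construct a compact set $\mathcal G$ of noise paths with $P(Z\in\mathcal G)\ge1-e^{-r}$, and use

$$\tilde\theta=\arg\min_{\theta\in\Theta}\ \min_{z\in\mathcal G}\|\tilde X-X^\theta(z)\|_1.\tag{5.1}$$

Taking the smallest minimizer makes $\tilde\theta$ Borel. The choice $\mathcal G=\{0\}$ would give $\hat\theta$.

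Three ideas here are borrowed. Bounding a minimum distance estimator by a modulus of continuity follows Donoho and Liu (1988). Splitting the data into about $r$ blocks is the median-of-means device of Nemirovsky and Yudin (1983). The expansion (5.4) below is a higher order form of the reduction principle of Taqqu (1975).

Let $K=\lfloor1/\alpha\rfloor$. Let $\psi$ be a finite vector of functions in $C_c^\infty(0,1)$ with integral zero. For $\phi$ smooth and bounded together with all its derivatives, put

$$g_\phi(x,\lambda)=E\,\phi\Big(\sum_{j=1}^q\binom qjx^{q-j}\lambda^{j-1}\xi_j(\psi)\Big).$$

This function is smooth in $(x,\lambda)$, and

$$g_\phi(x,1/M)=E\,\phi(M^{1-q}Z^{Mx}(\psi)).$$

For even $q$ it is even in $x$, by the symmetry $W\to-W$.

Given a constant $A_0$, an *$M$-jet at $x$* is a functional

$$\Lambda g=g(x)+\sum_{k=1}^Ka_kg^{(k)}(x),\qquad|a_k|\le A_0/M.$$

We write $\Lambda(x^q)$ for its value on the $q$-th power function. The next lemma says that statistics which are blind to a linear drift still determine the drift that the noise itself produces, except possibly for its sign.

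**Lemma 5.1:** For every $A_0$ there are $M_0\ge1$, a vector $\psi$, a finite set $\Phi$ of functions $\phi$ as above, and a constant $C$, with the following property. Let $M\ge M_0$, and let $\Lambda,\Lambda'$ be $M$-jets at $x,x'\in[-1,1]$. If $M>M_0$, assume that $\max(|x|,|x'|)\ge\frac12$. Put

$$\delta=\max_{\phi\in\Phi}|(\Lambda-\Lambda')g_\phi(\cdot,1/M)|.$$

(i) If $M=M_0$, or $q$ is even, or $xx'\ge0$, then $|(\Lambda-\Lambda')(x^q)|\le C\delta$.

(ii) In the remaining case, $M\delta\ge1/C$.

**Proof:** We begin with two observations.

*Interpolation.* By Newton's formula, Hermite interpolation at $d$ nodes of a compact interval, counted with multiplicity, is a bounded operator on $C^d$, uniformly in the nodes. Suppose that $g_j$ is close enough to $y^j$ in $C^d$ for each $j<d$. Then the interpolants of the $g_j$ form a basis close to the monomial basis. Hence a fixed smooth $f$ agrees at the nodes, with multiplicities, with a combination $\sum c_jg_j$ whose coefficients are bounded uniformly in the nodes. If the nodes are symmetric and $f$ is even, the same argument needs only even functions $g_j$ with even $j$.

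If $x$ and $x'$ are each listed $K+1$ times among the nodes, we conclude that

$$|(\Lambda-\Lambda')f|\le C\max_j|(\Lambda-\Lambda')g_j|.\tag{5.2}$$

*Two kernels.* Write $k_{ab}=|t_a-t_b|^{-\alpha}$ and

$$Q_1=k_{12}k_{13}+k_{12}k_{23}+k_{13}k_{23},\qquad Q_2=(k_{12}k_{13}k_{23})^{(q-1)/2}(k_{12}+k_{13}+k_{23}).$$

For each of these kernels $Q$ there are $f_1,f_2,f_3\in C_c^\infty(0,1)$, with integral zero and disjoint supports, such that

$$\iiint Q\,f_1\otimes f_2\otimes f_3\ne0.\tag{5.3}$$

Indeed, suppose that $\partial_1\partial_2\partial_3Q$ vanishes on $\{t_1<t_2<t_3\}$. Letting $t_3\to\infty$ gives $\partial_1\partial_2Q=0$. Letting $t_1\to-\infty$ then gives $\partial_2Q=0$. This is false, since $Q\to\infty$ as $t_2\downarrow t_1$. By homogeneity and translation invariance, the mixed derivative is non-zero at some point of $(0,1)^3$. Derivatives of narrow bumps at its coordinates satisfy (5.3).

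Each of the next three steps adds components to $\psi$ and functions to $\Phi$.

*Large $M$, assertion (i).* Choose a component $\psi_1$ with $q|\xi_1(\psi_1)|_2=1$. Let $\phi_j(v)=\cos(\sqrt{2j}\,v_1)$ for $0\le j<2K+2$. Then

$$g_{\phi_j}(x,0)=y^j,\qquad y=\exp(-x^{2q-2}).$$

Say $|x|\ge\frac12$. If $|x'|\le\frac14$, then $\phi_1$ shows that $\delta\ge c$ for large $M$, and both assertions hold.

So let $|x'|>\frac14$. The function $y$ is a smooth coordinate on each of $[\frac14,1]$ and $[-1,-\frac14]$. If $xx'>0$, (5.2) in this coordinate gives (i) for large $M$. If $q$ is even, all the functions involved are even, so it suffices to interpolate at $|x|$ and $|x'|$.

*Large $M$, assertion (ii).* Let $q$ be odd. Add three components satisfying (5.3) for $Q_1$, and first let $\phi$ be the product of the corresponding coordinates. By the diagram formula, $\partial_\lambda g_\phi(x,0)$ is a non-zero multiple of the odd power $x^{3q-4}$.

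Multiply $\phi$ by $e^{-s|v|^2}$, where $v$ consists of these three coordinates and $s>0$ is small. By dominated convergence, $\partial_\lambda g_\phi(x,0)$ remains bounded away from zero, with opposite signs, on $[\frac14,1]$ and $[-1,-\frac14]$. Since $\phi$ is odd, $g_\phi(x,0)=0$. Hence $Mg_\phi(\cdot,1/M)\to\partial_\lambda g_\phi(\cdot,0)$ in $C^K[-1,1]$, which gives (ii) for large $M$.

Fix $M_0$ so that the conclusions of these two steps hold for $M>M_0$.

*The case $M=M_0$.* Let $\mathcal V$ be the vector space of all polynomials

$$m\mapsto E\,\phi(Z^m(f_1),\dots,Z^m(f_l)),$$

where $\phi$ is a polynomial and the $f_i\in C_c^\infty(\mathbb R)$ have integral zero. By (2.2), $\mathcal V$ is invariant under positive dilations of $m$. So it is spanned by monomials, and each of these can be realized with supports in $(0,1)$.

The space $\mathcal V$ is closed under multiplication. To see this, multiply two functionals and translate one of them to infinity. By Lemma 2.1 the expectation of the product tends to the product of the expectations. The degrees stay bounded, so the limit belongs to $\mathcal V$.

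For $f\neq0$, the coefficient of $m^2$ in $EZ^m(f)^2$ is $q^2E\xi_{q-1}(f)^2>0$. Thus $\mathcal V$ contains all even monomials. For odd $q$, the diagram formula shows that the coefficient of $m$ in $E\prod_{a=1}^3Z^m(f_a)$ is a positive multiple of the integral (5.3) for $Q_2$. In that case $\mathcal V$ contains all monomials.

Approximate each polynomial $\phi$ by functions in $C_c^\infty$, in $L^2$ of the law of $(\xi_q(f_i))_i$. By (2.7) and rescaling, $g_\phi(\cdot,1/M_0)$ can be made arbitrarily close in $C^{4K+4}[-1,1]$ to any monomial in $\mathcal V$. Now (5.2), with the nodes $\pm x,\pm x'$, gives (i). ∎

We can now define $\mathcal G$. Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. For a path $z$ on $[0,1]$ and $0\le i<n$, put

$$z_{n,i}(f)=n^H\int f(nt-i)\,dz_t=-n^{H+1}\int f'(nt-i)z_t\,dt.$$

A *probe* is a triple $(n,M,w)$ in which $n\ge1$ is a power of two, $M\ge M_0$ and $w>0$. Fix a finite set of probes with $\sum w^{-2}\le1$.

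Call $z$ *regular at level $m$* if two conditions hold. First, $|z_{1,0}(\chi)|\le A_1(1+|m|)^q$. Second, for every probe with $x=mn^{-\alpha/2}/M\in(-1,1)$, there is an $M$-jet $\Lambda$ at $x$ such that

$$\begin{aligned}\Big|\frac1n\sum_i\phi(M^{1-q}z_{n,i}(\psi))-\Lambda g_\phi(\cdot,1/M)\Big|&\le\frac{A_1w}{\sqrt n}\quad(\phi\in\Phi),\\ \Big|\frac1n\sum_iM^{-q}z_{n,i}(\chi)-\Lambda(x^q)\Big|&\le\frac{A_1w}{\sqrt n}.\end{aligned}\tag{5.4}$$

Let $J=\lceil r\rceil$. The *windows* of $z$ are the paths $t\mapsto J^H(z_{(j+t)/J}-z_{j/J})$ on $[0,1]$, for $0\le j<J$. Let $\mathcal G$ consist of the paths $z$ such that

- $z_0=0$ and $\|z\|_*\le A_2r^{q/2}$, and
- at least $4J/5$ of the windows are regular, each at some level $|m|\le A_2L$.

Levels and jet coefficients range over compact sets, so $\mathcal G$ is closed in $C[0,1]$. It is compact by the Arzelà-Ascoli theorem.

**Lemma 5.2:** The constants $A_0,A_1,A_2\ge1$ can be chosen, independently of $r$ and of the probes, so that $P(Z\in\mathcal G)\ge1-e^{-r}$.

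**Proof:** Fix $\epsilon_0>0$ so small that $2^J\epsilon_0^{J/(10C_0)}\le e^{-J}/3$ for all $J\ge1$.

*Step 1: all levels at once.* We find an event $\Omega'\in\mathcal F_{[0,1]}$ of probability at least $1-\epsilon_0$ on which $|\xi_1(\chi)|\le A_0$ and $Z^m$ is regular at level $m$ for every real $m$.

Let $T_k$ be the $k$-th Wick power of $\xi_1(\chi)$ divided by $k!$, so that $h_{T_k}(m)=m^k/k!$. Fix a probe and dilate time by $n$. By (2.2), the coefficients $z_{n,i}(f)$ of $z=Z^m$ become the translates of $Z^{Mx}(f)$.

In these coordinates let $\bar T_{k,n}$ be the average of the first $n$ translates of $T_k$. Lemma 2.1 gives $|\bar T_{k,n}|_2\le Cn^{-\alpha/2}$ for $1\le k\le K$. This is summable over powers of two. So we can choose $A_0$ such that, with probability at least $1-\epsilon_0/2$, all the $|\bar T_{k,n}|$ and $|\xi_1(\chi)|$ are at most $A_0$. Lemma 5.1 now fixes $M_0$, $\psi$ and $\Phi$. We use the jets with coefficients $a_k=M^{-k}\bar T_{k,n}$.

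The first difference in (5.4) is then the average $\bar F_x$ of $n$ translates of

$$F_x=\phi(M^{1-q}Z^{Mx}(\psi))-\sum_{k=0}^KM^{-k}\partial_x^kg_\phi(x,1/M)\,T_k.$$

The function $h_{F_x}(s)$ is $g_\phi(x+s/M,1/M)$ minus its Taylor polynomial of degree $K$ in $s$. So $h_{F_x}(s)=O(s^{K+1})$, and the same holds for $\partial_xF_x$. Both variables are bounded in $L^2$, uniformly in $|x|\le1$ and $M\ge1$. Since $(K+1)\alpha>1$, Lemma 2.1 makes their covariances summable. Therefore

$$E\sup_{|x|\le1}\bar F_x^2\le C\int_{-1}^1E\big(\bar F_x^2+(\partial_x\bar F_x)^2\big)dx\le C/n.$$

The same argument applies to $M^{-q}Z^{Mx}(\chi)$, whose mean is $x^q$. The probability that (5.4) fails for some probe and some $m$ is thus at most $CA_1^{-2}\sum w^{-2}$. By (2.4), the first condition of regularity holds for all $m$ when $\max_j|\xi_j(\chi)|\le A_1$. A large $A_1$ gives the event $\Omega'$.

*Step 2: removing the level.* Write $\mathcal H_{[0,1]}=\ker\ell\oplus\mathbb R\zeta$ orthogonally, with $\ell(\zeta)=1$. The space $\ker\ell$ generates $\mathcal F_0^0$. The shift by $m1_{[0,1]}$ fixes $\ker\ell$ and adds $m$ to $\zeta$.

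Regularity involves only finitely many coefficients of the path. For $Z$, these are polynomials in $\zeta$ with $\mathcal F_0^0$-measurable coefficients. Their values at $\zeta_0+m$ are the coefficients of $Z^m$ at $\zeta_0$.

The event $\Omega_0=\{P(\Omega'\mid\mathcal F_0^0)>0\}$ belongs to $\mathcal F_0^0$ and has probability at least $1-\epsilon_0$. Almost surely on $\Omega_0$, there is a value $\zeta_0$ of the remaining coordinate for which the conclusions of Step 1 hold. Hence $Z$ itself is regular at the level $m=\zeta-\zeta_0$, and $|m-\xi_1(\chi)|\le A_0$.

*Step 3: counting windows.* By (2.2), we may take the windows to be the increments of $Z$ on the intervals $[j,j+1]$. By Lemma 2.2 and the choice of $\epsilon_0$, the probability that more than $J/10$ translates of $\Omega_0$ fail is at most $e^{-J}/3$.

The covariance matrix of $(\xi_1(\chi(\cdot-j)))_{j<J}$ has norm at most $CJ^{1-\alpha}\le CL^2$. By the chi-square tail bound, the sum of the squares of these variables is at most $CJL^2$, outside an event of probability $e^{-J}/3$. For large $A_2$, at most $J/10$ of them then exceed $A_2L-A_0$ in absolute value.

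Finally, (2.3) bounds $\|Z\|_*$ outside an event of probability $e^{-r}/3$. ∎

**Proof of the upper bound in Theorem 3.1:** We choose four constants in this order: $\Gamma$ large, $t_0$ small, $V_0$ large, and a large power of two $n_0$.

If $\tau>\tau_{n_0}$, then $\Psi_0(\tau)\ge cL^q$, and the upper bound of Theorem 3.2 suffices. Otherwise let $n_*\ge n_0$ be the power of two with $\tau_{2n_*}<\tau\le\tau_{n_*}$.

*The probes.* Let $V$ range over the powers of two in $[1,2A_2L]$.

The *main probes* are $(n_*,M,w)$, where $M$ runs over the distinct values of $\max(M_0,Vn_*^{-\alpha/2})$ and $w=CM_{n_*}/M$. Here $M\le CM_{n_*}$. A suitable constant in $w$ makes $\sum w^{-2}\le\frac12$.

For odd $q$ we add a *sign probe* for each $V\ge V_0$ with $t_V:=\tau V^{-\nu}\le t_0$. In it,

$$w=\min(t_V^{-1/4},V^{1/2}),\qquad M=Vn^{-\alpha/2},$$

and $n$ is the least power of two with $n^{1+\alpha}\ge\Gamma w^2V^2$. Since $n\le2\Gamma V^3$ and $\alpha<\frac13$, we have $M\ge(2\Gamma)^{-1/6}V^{1/2}>M_0$ for large $V_0$. Since $\nu\ne0$, the numbers $t_V$ form a geometric progression. So the sign probes contribute at most $C(t_0^{1/2}+V_0^{-1})\le\frac12$ to $\sum w^{-2}$.

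*Reduction to one window.* Suppose that $z=Z$ lies in $\mathcal G$, and write $\theta'=\tilde\theta$. By (5.1) there is $z'\in\mathcal G$ with $\|X^\theta(z)-X^{\theta'}(z')\|_1\le2\eta$. Put

$$\Delta=|x_0|\,|\theta-\theta'|\,J^{H-1}/\varepsilon.$$

By Lemma 5.2, it is enough to show that $\Delta\le C\Psi(C\tau)$.

For small $c_0$, the path $Y=X^\theta(z)/x_0$ satisfies $Y\ge c$ and $\|Y\|_*\le C$. At least $3J/5$ windows are regular for both $z$ and $z'$. By (3.1) and averaging, on one of them the difference of the two window paths is a constant plus

$$\pm\Delta\int_0^tY_{(j+s)/J}\,ds+e_t,\qquad\|e\|_1\le C\tau.$$

From now on $z,z'$ denote these two window paths, and $m,m'$ their levels. Because $\int\psi=0$ and $\chi\ge0$, for every $n$ we have

$$\begin{aligned}\frac1n\sum_i|z'_{n,i}(\psi)-z_{n,i}(\psi)|&\le C\tau n^H+C\Delta n^{H-1}(nJ)^{-1/2},\\ \Big|\frac1n\sum_i\big(z'_{n,i}(\chi)-z_{n,i}(\chi)\big)\Big|&\ge c\Delta n^{H-1}-C\tau n^H.\end{aligned}\tag{5.5}$$

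Let $V\ge1$ be the least power of two exceeding $\max(|m|,|m'|)$. The second inequality with $n=1$, together with the first condition of regularity, gives

$$\Delta\le C(V^q+\tau).\tag{5.6}$$

For either probe attached to $V$, regularity provides jets $\Lambda,\Lambda'$ that satisfy the hypotheses of Lemma 5.1. The functions in $\Phi$ are Lipschitz, so (5.4) and (5.5) give

$$\delta\le C\big(wn^{-1/2}+M^{1-q}\tau n^H+M^{1-q}\Delta n^{H-1}(nJ)^{-1/2}\big),\tag{5.7}$$

$$\Delta n^{H-1}\le C\big(M^q|(\Lambda-\Lambda')(x^q)|+M^qwn^{-1/2}+\tau n^H\big).\tag{5.8}$$

The constants in (5.5)–(5.8) do not depend on $\Gamma,t_0,V_0$ or $n_0$.

*First case: Lemma 5.1(i) applies to the main probe.* Then (5.7) and (5.8) give

$$\Delta\le C\big(M^qw\,n_*^{1/2-H}+M\tau n_*\big)+CM(n_*J)^{-1/2}\Delta.$$

Since $M\le C\sqrt J$, the last term is at most $\Delta/2$ for large $n_0$. Also $M^qw\le CM_{n_*}^q$ and $M_{n_*}\tau_{n_*}n_*=d_{n_*}$. By (3.3),

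$$\Delta\le Cd_{n_*}\le C\Psi_0(\tau).$$

*Second case: it does not apply.* Then $q$ is odd, $mm'<0$, and $V>M_0n_*^{\alpha/2}$. For large $n_0$ this forces $V\ge V_0$. We show that $t_V>t_0$.

Suppose not. Then the sign probe for $V$ exists, and (5.6) gives $\Delta\le CV^q$. For that probe this means $\Delta n^{H-1}\le CM^q$. Multiplying (5.7) by $M$, we get

$$M\delta\le C\big(Mwn^{-1/2}+\tau V^{2-q}n^{1-\alpha}+M^2(nJ)^{-1/2}\big).$$

The first term in the bracket is at most $\Gamma^{-1/2}$, by the choice of $n$. The third is at most $C\Gamma^{-1/2}$, because $w\ge1$ and $M\le C\sqrt J$. For the second, use $n^{1+\alpha}\le4\Gamma w^2V^2$ and the identity $2-q+2\frac{1-\alpha}{1+\alpha}=-\nu$. These bound it by $4\Gamma w^2t_V\le4\Gamma t_0^{1/2}$. Thus

$$M\delta\le C(\Gamma^{-1/2}+\Gamma t_0^{1/2}).$$

For large $\Gamma$ and small $t_0$, this contradicts Lemma 5.1(ii).

We therefore have $\tau>t_0V^\nu$, and also $V\le2A_2L$. For $q\ge5$ this gives $V^q\le C\Psi_1(\tau)$. For $q=3$, where $\nu<0$, it gives $\tau\ge cL^\nu$, and so $V^3\le C\Psi_1(C\tau)$. Finally, $\tau\le\tau_{n_*}\le d_{n_*}\le C\Psi_0(\tau)$. Now (5.6) yields $\Delta\le C\Psi(C\tau)$. ∎

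**Remarks:** (1) Theorem 3.1 also limits stable estimators that use the exact path. Fix $r$, and suppose that $\theta^*$ is Lipschitz on $L_p[0,1]$ with constant $\lambda\ge1$ and has confidence radius $d$ without perturbation. Then $d+\lambda\eta\ge\mathcal R$ for every $\eta$. Taking $\eta$ to be a small multiple of $\varepsilon\lambda^{-H-1/2}$ gives $d\ge c\,\varepsilon\lambda^{1/2-H}$. So a family of estimators with bounded Lipschitz constants cannot improve on the rate $\varepsilon$.

(2) The upper bound also covers perturbations bounded in the supremum norm, but we have proved the lower bound only for $p<\infty$. Unlike $\hat\theta$, the estimator (5.1) uses the values of $q,H,\varepsilon,\eta$ and $r$. We make no claim about its computational cost.
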